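# A short proof that two quadratic programs locally suffice for augmented Lagrangian subproblems under second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernández and Solodov proved that, near a Karush–Kuhn–Tucker point satisfying the second-order sufficient condition, two quadratic programs solve the augmented Lagrangian subproblem accurately enough for the outer iterations to converge superlinearly. The data are twice continuously differentiable, the penalty parameter is the natural residual, and no constraint qualification or strict complementarity is assumed. We give a short direct proof of this theorem under the same assumptions. One inequality shows that both quadratic programs have stationary points and that all of them are superlinearly close to the primal solution. Up to a negligible error, the new multiplier is then a projection of the old one onto a polyhedron, so Hoffman's lemma bounds the dual step. That lemma is the only result quoted without proof.

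**Keywords** Augmented Lagrangian · Stabilized sequential quadratic programming · Second-order sufficiency · Hoffman's lemma · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. The problem of interest is

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ \ i=1,\dots,l,\qquad g_i(x)\le 0,\ \ i=l+1,\dots,m. \tag{1}
$$

Put $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$ and $Q=\mathbb R^l\times\mathbb R^{m-l}_+$, and let $\Pi_Q$ be the Euclidean projection onto $Q$. The Karush–Kuhn–Tucker (KKT) points of (1) are the zeros of the natural residual

$$
r(x,\mu)=\big(\|L_x(x,\mu)\|^2+\|\mu-\Pi_Q(\mu+g(x))\|^2\big)^{1/2}, \tag{2}
$$

which is a locally Lipschitz function. We write $\mathcal M(\bar x)=\{\mu\mid r(\bar x,\mu)=0\}$ for the set of multipliers at $\bar x$, and $\mathcal I=\{i\mid g_i(\bar x)=0\}$ for the active set.

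A KKT point $(\bar x,\bar\mu)$ satisfies the second-order sufficient condition (SOSC) if

$$
\langle L_{xx}(\bar x,\bar\mu)u,u\rangle>0\qquad\forall u\in\mathcal C\setminus\{0\}, \tag{3}
$$

where

$$
\mathcal C=\{u\mid \langle f'(\bar x),u\rangle=0,\ \ \langle g_i'(\bar x),u\rangle=0\ (i\le l),\ \ \langle g_i'(\bar x),u\rangle\le0\ (i\in\mathcal I,\ i>l)\}.
$$

Near such a point one has the error bound [6, 8]

$$
\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M(\bar x))=O(r(x,\mu)). \tag{4}
$$

The augmented Lagrangian method [11, 13] works with the function

$$
\bar L(x,\mu;\sigma)=f(x)+\frac\sigma2\big(\|\Pi_Q(\mu+g(x)/\sigma)\|^2-\|\mu\|^2\big),\qquad\sigma>0.
$$

From $(x^k,\mu^k)$, it computes an approximate stationary point $x^{k+1}$ of $\bar L(\cdot,\mu^k;\sigma_k)$ and sets

$$
\mu^{k+1}=\Pi_Q(\mu^k+g(x^{k+1})/\sigma_k),\qquad\text{so that}\qquad \bar L_x(x^{k+1},\mu^k;\sigma_k)=L_x(x^{k+1},\mu^{k+1}). \tag{5}
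$$

Under SOSC and with $\sigma_k=r(x^k,\mu^k)$, the method converges locally at a superlinear rate [4] provided that

$$
\bar L_x(x^{k+1},\mu^k;\sigma_k)=o(\sigma_k),\qquad \|x^{k+1}-x^k\|+\|\mu^{k+1}-\mu^k\|=O(\sigma_k). \tag{6}
$$

Fernández and Solodov [5, Theorem 4] showed that, near a point satisfying SOSC, two quadratic programs (QPs) achieve (6). Their proof, the only one we know of, has five preparatory propositions. Three are proved by contradiction along normalized sequences, and the hardest of these bounds the primal and dual steps together. The proof also invokes the error bound (4), an active-set identification theorem [2], a stability theorem for perturbed KKT systems [8], and the convergence theorem of [4].

We prove the same result (Theorem 2 below) by reversing the order of the estimates. In [5], superlinear primal accuracy is deduced from the bound on the primal–dual step. Here it comes first, from a single inequality that needs no bound on the multipliers of the QP and that also proves solvability. Once the primal error is negligible, the dual step reduces to a projection onto a polyhedron, and it has to be estimated for the second QP only. We include short proofs of the error bound, the identification property and the convergence of the outer iterations, so none of the four results above is assumed.

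Our notation is as follows. Subscripts $x$ denote derivatives, and $B$ is the closed unit ball. Every cone $P$ onto which we project is a product of copies of $\mathbb R$, $\mathbb R_+$ and $\{0\}$. Thus $\Pi_P$ acts componentwise, is nonexpansive, and is the gradient of $\frac12\|\Pi_P(\cdot)\|^2$. It satisfies $\langle\Pi_P(z),z\rangle=\|\Pi_P(z)\|^2$ and

$$
\langle z-\Pi_P(z),\,w-\Pi_P(z)\rangle\le0\qquad\forall w\in P. \tag{7}
$$

The one outside result we need is Hoffman's lemma [12], in the following form.

**Theorem 1** *Let $P\subset\mathbb R^m$ be a convex polyhedron and let $A$ be a matrix with $m$ columns. There is $\kappa>0$ such that*

$$
\operatorname{dist}\big(\eta,\{w\in P\mid Aw=A\lambda\}\big)\le\kappa\|A(\eta-\lambda)\|\qquad\forall\,\eta,\lambda\in P.
$$

## 2 The two-step Newtonian scheme

We recall the algorithm of [5]. Fix $\alpha\in(0,1)$. Given $(x,\mu)$ with $r=r(x,\mu)>0$, estimate the strongly and weakly active constraints, following [2], by

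$$
\begin{aligned}
\mathcal A_1&=\{1,\dots,l\}\cup\{i>l\mid g_i(x)\ge-r^\alpha,\ \mu_i\ge r^\alpha\},\\
\mathcal A_0&=\{i>l\mid g_i(x)\ge-r^\alpha,\ \mu_i<r^\alpha\}.
\end{aligned}
$$

For $\hat x\in\mathbb R^n$ and a symmetric matrix $H$, let $\mathrm{QP}(\hat x,H)$ denote the problem

$$
\begin{aligned}
\min_{(y,\nu)\in\mathbb R^n\times\mathbb R^m}\ \ &\langle f'(x),y-x\rangle+\tfrac12\langle H(y-x),y-x\rangle+\tfrac r2\|\nu\|^2\\
\text{s.t.}\quad &g_i(\hat x)+\langle g_i'(x),y-\hat x\rangle-r(\nu_i-\mu_i)=0,\quad i\in\mathcal A_1,\\
&g_i(\hat x)+\langle g_i'(x),y-\hat x\rangle-r(\nu_i-\mu_i)\le0,\quad i\in\mathcal A_0.
\end{aligned} \tag{8}
$$

**Algorithm 1** Start from $(x^0,\mu^0)\in\mathbb R^n\times Q$. For $k=0,1,\dots$, do the following with $(x,\mu)=(x^k,\mu^k)$ and $r=\sigma_k=r(x^k,\mu^k)$.

1. Stop if $r=0$. Otherwise form $\mathcal A_1$ and $\mathcal A_0$.
2. Let $\tilde x$ be the $y$-part of any stationary point of $\mathrm{QP}(x,L_{xx}(x,\mu))$. Put $\tilde\mu=\Pi_Q(\mu+g(\tilde x)/r)$.
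3. Let $x^+$ be the $y$-part of any stationary point of $\mathrm{QP}(\tilde x,L_{xx}(x,\tilde\mu))$. Put $\mu^+=\Pi_Q(\mu+g(x^+)/r)$.
4. Put $(x^{k+1},\mu^{k+1})=(x^+,\mu^+)$.

The first QP is an active-set version of the subproblem of stabilized sequential quadratic programming (sSQP) [3, 7, 14], and the second is a second-order correction. When $l=m$, each amounts to a linear system.

Two recent papers on sSQP contain related estimates. Hang and Sarabi [10] extend the convergence theory under SOSC to composite problems. They start from a perturbed second-order condition, proved by contradiction as in [5], and use the framework of [6]. Wu, Wang and Hu [15, Proposition 2.1] bound the sSQP step under a primal error bound, for subproblem solutions that are assumed to lie near the KKT point. Algorithm 1 accepts arbitrary stationary points of possibly nonconvex QPs, so here their proximity to the solution has to be proved.

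## 3 Convergence analysis

Throughout this section, $(\bar x,\bar\mu)$ is a KKT point satisfying SOSC (3). We abbreviate

$$
r=r(x,\mu),\qquad J=g'(x),\qquad \bar J=g'(\bar x),\qquad \bar H=L_{xx}(\bar x,\bar\mu).
$$

Assertions about $(x,\mu)$ are made for all points close enough to $(\bar x,\bar\mu)$. The symbols $O$, $o$ and $\to$ refer to the limit $(x,\mu)\to(\bar x,\bar\mu)$, and are uniform over the choices of stationary points of the QPs. Define the convex cones

$$
\begin{aligned}
N&=\{v\in Q\mid v_i=0\text{ for }i\notin\mathcal I\},\\
\bar K&=\{v\in\mathbb R^m\mid v_i=0\text{ for }i\notin\mathcal I,\ \ v_i\ge0\text{ for }i>l\text{ with }\bar\mu_i=0\}.
\end{aligned}
$$

Then $\mathcal M(\bar x)=\{w\in N\mid\bar J^\top w=\bar J^\top\bar\mu\}\subset N\subset\bar K$.

We begin by putting SOSC in a form suited to (7). This is the classical Finsler–Debreu penalization argument [1], applied to a cone; compare [9, Theorem 4.1].

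**Proposition 1** *There are $c,\gamma>0$ such that for every $u\in\mathbb R^n$ some $v\in\bar K$ satisfies*

$$
\|v\|\le c\|u\|,\qquad\langle\bar Hu+\bar J^\top v,u\rangle\ge\gamma\|u\|^2. \tag{9}
$$

*Proof* If $\Pi_{\bar K}(\bar Ju)=0$, then $(\bar Ju)_i\le0$ for $i\in\mathcal I$, with equality when $i\le l$ or $\bar\mu_i>0$. Hence $\langle f'(\bar x),u\rangle=-\langle\bar\mu,\bar Ju\rangle=0$, and $u\in\mathcal C$. By (3), the open sets on which

$$
q_t(u)=\langle\bar Hu,u\rangle+t\|\Pi_{\bar K}(\bar Ju)\|^2,\qquad t>0,
$$

is positive therefore cover the unit sphere. These sets increase with $t$, so by compactness some $q_t$ has a positive minimum $\gamma$ on the sphere. Take $v=t\,\Pi_{\bar K}(\bar Ju)$. ∎

The next result is known [6, 8]. Its proof is included for completeness and can be skipped.

**Proposition 2** *The error bound (4) holds.*

*Proof* Put $u=x-\bar x$, $d=\|u\|+r$ and $\eta=\Pi_Q(\mu+g(x))$. Then $\eta\in N$, because $\mu_i+g_i(x)\to g_i(\bar x)<0$ for $i\notin\mathcal I$. Both $\|\eta-\mu\|$ and $\|L_x(x,\mu)\|$ are at most $r$, so Taylor's formula gives

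$$
\bar J^\top(\eta-\bar\mu)=L_x(\bar x,\eta)=-\bar Hu+O(r)+o(d). \tag{10}
$$

By Theorem 1 with $P=N$, there is $\eta'\in\mathcal M(\bar x)$ with $\eta'-\eta=O(d)$. It remains to show that $d=O(r)$.

Take $v$ as in (9) and put $w=\eta'+v$. Since $w\in\bar K$ and $w\to\bar\mu$, we have $w\in N$. Thus $w-\eta$ is $O(d)$ and is orthogonal to $g(\bar x)$. Using (9) and (10), then Taylor's formula for $g$, and then (7), we get

$$
\begin{aligned}
\gamma\|u\|^2&\le\langle\bar Ju,w-\eta\rangle+O(rd)+o(d^2)\\
&=\langle g(x),w-\eta\rangle+O(rd)+o(d^2)\\
&\le\langle\eta-\mu,w-\eta\rangle+O(rd)+o(d^2)=O(rd)+o(d^2).
\end{aligned}
$$

As $\|u\|^2\ge d^2-2rd$, this yields $d=O(r)$. ∎

From now on $r>0$, and $\check\mu$ is the point of $\mathcal M(\bar x)$ nearest to $\mu$. By (4),

$$
x-\bar x=O(r),\qquad J-\bar J=O(r),\qquad\mu-\check\mu=O(r). \tag{11}
$$

For $i\in\mathcal I$ we have $g_i(x)=O(r)=o(r^\alpha)$, while for $i\notin\mathcal I$ we have $g_i(x)\to g_i(\bar x)<0$. Since $r^\alpha\to0$, it follows that $\mathcal A_0\cup\mathcal A_1=\mathcal I$, and that $\mathcal A_1$ contains every $i$ with $\bar\mu_i>0$. Consequently,

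$$
\bar K\subset K:=\{v\in\mathbb R^m\mid v_i=0\text{ for }i\notin\mathcal I,\ \ v_i\ge0\text{ for }i\in\mathcal A_0\}. \tag{12}
$$

As in [5], we eliminate $\nu$ from (8). Stationarity in $\nu$ says that $\nu_i$ is the multiplier of the $i$th constraint for $i\in\mathcal I$, and is zero otherwise. The remaining KKT conditions of (8) then read $\nu=\nu(y)$ and $\phi'(y)=0$, where

$$
\begin{aligned}
\nu(y)&=\Pi_K\big(\mu+(g(\hat x)+J(y-\hat x))/r\big),\\
\phi(y)&=\langle f'(x),y-x\rangle+\tfrac12\langle H(y-x),y-x\rangle+\tfrac r2\|\nu(y)\|^2.
\end{aligned}
$$

Suppose that $\hat x-\bar x=O(r)$ and $H\to\bar H$. Write $u=y-\bar x$. Subtracting $g(\bar x)/r$ from the argument of $\Pi_K$ does not change its value, so

$$
\nu(y)=\Pi_K(\mu+b+Ju/r),\qquad b:=\frac{g(\hat x)-g(\bar x)-J(\hat x-\bar x)}r=O(\|\hat x-\bar x\|), \tag{13}
$$

$$
\phi'(y)=a+Hu+J^\top(\nu(y)-\check\mu),\qquad a:=L_x(x,\check\mu)-H(x-\bar x)=o(r). \tag{14}
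$$

The bound on $b$ holds because $g'-J=O(r)$ on the segment $[\bar x,\hat x]$. The bound on $a$ follows from Taylor's formula, since $L_x(\bar x,\check\mu)=0$ and $\check\mu\to\bar\mu$. Neither $a$ nor $b$ depends on $y$.

We can now prove solvability and primal accuracy together.

**Proposition 3** *Let $\hat x-\bar x=O(r)$ and $H\to\bar H$. Then $\mathrm{QP}(\hat x,H)$ has a stationary point, and all its stationary points $(y,\nu)$ satisfy $y-\bar x=o(r)$.*

*Proof* Let $y\in\mathbb R^n$ be arbitrary, and put $u=y-\bar x$, $\nu=\nu(y)$ and $p=\mu+b$. Take $v$ as in (9). By (12), the point $w=\check\mu+v$ lies in $K$. Apply (7) to the projection (13) and complete the square:

$$
\langle Ju,\nu-w\rangle\ \ge\ r\langle\nu-p,\nu-w\rangle\ \ge\ -\frac r4\|p-w\|^2\ \ge\ -\frac r2\|p-\check\mu\|^2-\frac{rc^2}2\|u\|^2.
$$

Here $p-\check\mu=O(r)$, by (11) and (13). Hence (14) and (9) give

$$
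\begin{aligned}
\langle\phi'(y),u\rangle&=\langle a,u\rangle+\langle Hu+J^\top v,u\rangle+\langle Ju,\nu-w\rangle\\
&\ge\Big(\gamma-\|H-\bar H\|-c\|J-\bar J\|-\frac{rc^2}2\Big)\|u\|^2-\|a\|\|u\|-O(r^3)\\
&\ge\frac\gamma2\|u\|^2-\|a\|\|u\|-O(r^3),
\end{aligned} \tag{15}
$$

uniformly in $y\in\mathbb R^n$.

The right-hand side is positive when $\|u\|=1$. So a minimizer of $\phi$ over $\bar x+B$ lies in the interior of this ball, and is a zero of $\phi'$. At any zero of $\phi'$, (15) gives $\|u\|=O(\|a\|+r^{3/2})=o(r)$. ∎

We are ready to prove the theorem of Fernández and Solodov [5, Theorem 4], including the solvability of the QPs.

**Theorem 2** *Let $(\bar x,\bar\mu)$ be a KKT point of (1) satisfying SOSC (3).*

*(a) For all $(x,\mu)\in\mathbb R^n\times Q$ close enough to $(\bar x,\bar\mu)$ with $r=r(x,\mu)>0$, both QPs in Algorithm 1 have stationary points. Uniformly over the choice of these points, as $(x,\mu)\to(\bar x,\bar\mu)$,*

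$$
\bar L_x(x^+,\mu;r)=o(r),\qquad\|x^+-x\|+\|\mu^+-\mu\|=O(r),\qquad r(x^+,\mu^+)=o(r). \tag{16}
$$

*(b) Let $(x^0,\mu^0)\in\mathbb R^n\times Q$ be close enough to $(\bar x,\bar\mu)$. Then every run of Algorithm 1 either stops at a point of $\{\bar x\}\times\mathcal M(\bar x)$, or satisfies (6) and converges Q-superlinearly to $(\bar x,\hat\mu)$ for some $\hat\mu\in\mathcal M(\bar x)$.*

*Proof* *The primal steps.* By (11), Proposition 3 applies to the first QP. Thus $\tilde x$ exists and $\tilde x-\bar x=o(r)$. Since $\bar\mu=\Pi_Q(\bar\mu+g(\bar x)/r)$,

$$
\|\tilde\mu-\bar\mu\|\le\|\mu-\bar\mu\|+\|g(\tilde x)-g(\bar x)\|/r\to0.
$$

So Proposition 3 also applies to the second QP: $x^+$ exists, and $u:=x^+-\bar x=o(r)$.

*The dual step.* Define

$$
\lambda=\Pi_K(\mu+\bar Ju/r).
$$

In the second QP we have $\hat x=\tilde x$, so $b=o(r)$ in (13). Also $(J-\bar J)u/r=o(r)$, and therefore $\nu(x^+)=\lambda+o(r)$. Now $\phi'(x^+)=0$ and (14) give $J^\top(\lambda-\check\mu)=o(r)$. By (11),

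$$
L_x(\bar x,\lambda)=\bar J^\top(\lambda-\check\mu)=o(r)+O(r\|\lambda-\mu\|). \tag{17}
$$

By its definition, $\lambda$ minimizes $\frac12\|w-\mu\|^2-\langle\bar J^\top w,u\rangle/r$ over $w\in K$. The second term is constant on the polyhedron

$$
S=\{w\in K\mid\bar J^\top w=\bar J^\top\lambda\},
$$

so $\lambda$ is the point of $S$ nearest to $\mu$. Only finitely many cones $K$ can occur, so Theorem 1 holds for all of them with one constant $\kappa$. Since $\check\mu\in K$,

$$
\|\lambda-\mu\|=\operatorname{dist}(\mu,S)\le\|\mu-\check\mu\|+\kappa\|\bar J^\top(\lambda-\check\mu)\|=O(r)+O(r\|\lambda-\mu\|).
$$

Absorbing the last term into the left-hand side and returning to (17), we obtain

$$
\lambda-\mu=O(r),\qquad L_x(\bar x,\lambda)=o(r). \tag{18}
$$

*Proof of (16).* We check componentwise that

$$
\lambda=\Pi_Q\big(\mu+(g(\bar x)+\bar Ju)/r\big). \tag{19}
$$

For $i\le l$ and for $i\in\mathcal A_0$, this is the definition of $\lambda_i$. For $i\notin\mathcal I$ both sides vanish, because $g_i(\bar x)/r\to-\infty$ and $u/r\to0$. For $i\in\mathcal A_1$ with $i>l$, the right-hand side is $\max\{0,\lambda_i\}$, and $\lambda_i\ge r^\alpha-O(r)>0$ by (18).

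Since $g(x^+)=g(\bar x)+\bar Ju+O(\|u\|^2)$, comparing (19) with the definition of $\mu^+$ gives

$$
(x^+,\mu^+)=(\bar x,\lambda)+o(r).
$$

With (11) and (18), this proves the bound on the step in (16). Moreover, $\lambda\in K\cap Q=N$, so $r(\bar x,\lambda)=\|L_x(\bar x,\lambda)\|=o(r)$. By (5) and the local Lipschitz continuity of the residual,

$$
\|\bar L_x(x^+,\mu;r)\|=\|L_x(x^+,\mu^+)\|\le r(x^+,\mu^+)\le r(\bar x,\lambda)+o(r)=o(r).
$$

This proves (a).

*Convergence.* What remains is the usual summation argument for nonisolated solutions (cf. [6]). Write $z=(x,\mu)$ and $\bar z=(\bar x,\bar\mu)$. Choose $\delta,C>0$ so that (4) holds on $\bar z+\delta B$, and so that from every $z$ in this ball with $\mu\in Q$ and $r(z)>0$ the iteration is defined and satisfies

$$
\|z^+-z\|\le Cr(z),\qquad r(z^+)\le r(z)/2.
$$

The closed cone $\mathcal C$ does not depend on the multiplier. Thus, for small $\delta$, SOSC holds at every point of $\{\bar x\}\times\mathcal M(\bar x)$ in the ball.

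Let $\|z^0-\bar z\|+2Cr(z^0)\le\delta$. By induction, $\sigma_k\le2^{-k}\sigma_0$ and all iterates stay in the ball. The steps are summable, so the iterates stop at, or converge to, a zero $\hat z$ of the residual in the ball. By (4), $\hat z=(\bar x,\hat\mu)$ with $\hat\mu\in\mathcal M(\bar x)$.

If the sequence is infinite, apply (a) with $\hat z$ in place of $\bar z$. This gives (6) and $\sigma_{k+1}=o(\sigma_k)$ as $k\to\infty$. Finally, $\sigma_k=r(z^k)-r(\hat z)=O(\|z^k-\hat z\|)$, and therefore

$$
\|z^{k+1}-\hat z\|\le C\sum_{j>k}\sigma_j\le2C\sigma_{k+1}=o(\|z^k-\hat z\|).\qquad∎
$$

## 4 Concluding remarks

Under SOSC alone, the local theorem of [5] follows from inequality (15) and the nearest-point property of $\lambda$. The proof also clarifies two features of the algorithm.

First, the matrices in the QPs enter only through the condition $H\to\bar H$. Theorem 2 therefore remains true if the second QP reuses $L_{xx}(x,\mu)$. In that variant $\tilde\mu$ is not needed, and for equality constraints the two linear systems have the same matrix.

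Second, the role of the correction is to reduce $b$ in (13) from $O(r)$ to $o(r)$, and it cannot be dropped. Take $f=0$ and the single equality constraint $g(x)=x+x^2=0$ on $\mathbb R$. SOSC holds at $(0,0)$, since $\mathcal C=\{0\}$. From $(x,0)$ with $x>0$ we get $r=x+x^2$ and $\tilde x=x^2/(1+2x)$. Hence $\bar L_x(\tilde x,0;r)/r=g'(\tilde x)g(\tilde x)/r^2\to1$ as $x\to0$, so the first QP alone does not give the accuracy in (16).
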